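# Counting graphs of bounded treewidth by expanding junction paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical model can be covered by a junction tree with cliques of at most $k+1$ nodes exactly when its graph has treewidth at most $k$. In this paper we determine the growth rate of this model space. If $k\to\infty$ and $(p-k)/\log^2k\to\infty$, the number of labelled graphs on $p$ nodes with treewidth at most $k$ is

$$\frac{p!}{k!}\,2^{kp-k(k+1)/2}\,\big((\kappa+o(1))\,k\big)^{p-k},$$

and the same formula holds for pathwidth. The constant $\kappa$ is a limit defined by the binary matrices that can be permuted into triangular form, and $0.336<\kappa<0.563$. The earlier upper and lower bounds differed by a factor of order $\log k$ per node. The result extends to the binomial prior with any fixed edge probability. In the same range of $p$ and $k$, for almost every graph in the class, every covering junction tree with cliques of size $k+1$ and separators of size $k$ has a vanishing proportion of leaves. The lower bound comes from a stochastic junction tree expander. One version of it runs in expected polynomial time and has relative entropy $o(p-k)$ with respect to the prior.

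## 1 Introduction

The cost of exact computation in a graphical model is governed by the largest clique of a junction tree that covers its graph, see Lauritzen and Spiegelhalter [1988]. Cliques of at most $k+1$ nodes suffice exactly when the graph has treewidth at most $k$. Structure learning is therefore often restricted to such graphs, see e.g. Bach and Jordan [2001], Karger and Srebro [2001] and Nie et al. [2014]. Three basic questions about this model space are how large it is, what its typical members look like, and how they can be generated.

For decomposable graphs, sampling can be carried out on the junction trees themselves. Green and Thomas [2013] use a Markov chain, and Olsson et al. [2018] introduce junction tree expanders, which add one node at a time. Both divide the weight of a tree by the number of junction trees of its graph, for which Thomas and Green [2009] give a product formula. No such formula is known when the graph is only required to be covered by the tree. Even deciding whether the multiplicity is positive is NP-complete when $k$ is part of the input [Arnborg et al., 1987].

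Let $\mathcal W_{p,k}$ be the set of graphs on $\{1,\dots,p\}$ with treewidth at most $k$. Its size is known asymptotically for forests and for $k=2$ [Bodirsky et al., 2007], and Castellví et al. [2023] count its decomposable members for each fixed $k$. For general $k>1$ the best bounds we know of are those of Baste et al. [2018],

$$\Big(c\,\frac{k2^kp}{\log k}\Big)^p2^{-k(k+3)/2}k^{-2k-2}\le|\mathcal W_{p,k}|\le(k2^kp)^p\,2^{-k(k+1)/2}k^{-k},$$

where $c>0$ is an absolute constant. These leave open the order of magnitude of the growth rate $(|\mathcal W_{p,k}|/p!)^{1/p}$.

We settle the order of magnitude and identify the leading constant. By Theorem 7, as $p\to\infty$ every limit point of the growth rate equals

$$\kappa\,k\,2^k\,\big(1+O(k^{-1/2}\log k)\big).\tag{1}$$

The theorem holds uniformly over all $p>k$ once $k$ is large, and it applies equally to graphs covered by a junction *path*. Allowing the junction tree to branch therefore adds nothing to the leading term.

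The proof rests on the observation that, for large $k$, the multiplicity is essentially local. Along a stretch of a junction path some nodes enter and others leave, and the admissible orders are those that make the adjacency matrix between the two groups triangular. Such matrices were considered by Wilf [1997], and recognizing them is NP-complete [Fertin et al., 2015]. We count them up to a constant factor, and correct for the multiplicity one stretch at a time. The idea of building graphs along a path and recovering the construction from the graph is due to Baste et al. [2018]. The division by a multiplicity follows the samplers cited above.

Section 2 fixes the notation and Section 3 treats the matrices. The expander is defined in Section 4, and the enumeration theorem is given in Section 5. Section 6 derives consequences for typical graphs and for sampling, and Section 7 discusses what remains open. Proofs are collected in Appendix A and standard tools in Appendix B.

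## 2 Preliminaries

### Graph theory and notation

Graphs have the node set $\{1,\dots,p\}$. Throughout, $p>k$ and $r=p-k$. A graph has *treewidth* at most $k$ if it is a spanning subgraph of a decomposable graph whose cliques have at most $k+1$ nodes. It has *pathwidth* at most $k$ if that decomposable graph can be chosen to have a junction tree which is a path. The two classes are denoted by $\mathcal W_{p,k}$ and $\mathcal P_{p,k}$, so that $\mathcal P_{p,k}\subset\mathcal W_{p,k}$.

**Definition 1** ($k$-junction tree). A *$k$-junction tree* $T$ is a rooted tree of $r$ cliques $C_x=S_x\sqcup\{a_x\}$, with $|S_x|=k$, such that

1. the set $S_{\rm root}$ and the singletons $\{a_x\}$ partition $\{1,\dots,p\}$;
2. $S_y\subset C_x$ whenever $y$ is a child of $x$.

We call $S_x$ the *separator* and $a_x$ the *new node* of $x$. A *leaf* is a clique without children. The graph $g(T)$, obtained by making every $C_x$ complete, is called a *$k$-tree*. It has $\binom k2+kr$ edges and hence $\binom r2$ non-edges. We say that $T$ *covers* $G$ if $G$ is a subgraph of $g(T)$. The following is the standard fact that tree decompositions can be made smooth.

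**Theorem 1** (Bodlaender [1996]). *A graph belongs to $\mathcal W_{p,k}$ if and only if it is covered by a $k$-junction tree.*

Fix $q\in(0,1)$, and let $\mathbb P_q$ be the law under which edges are present independently with probability $q$. The *binomial prior* on $\mathcal W_{p,k}$ is

$$\pi(G)=\mathbb P_q(G)/\mathbb P_q(\mathcal W_{p,k}),$$

which is uniform when $q=1/2$. Its normalizing constant will be compared with

$$B=\frac{p!}{k!}\,k^r(1-q)^{\binom r2}.$$

Logarithms are natural. The positive constants $c,C,k_0,m_0$, and those implied by $O(\cdot)$, depend only on $q$. The values of $c$ and $C$ may change between occurrences.

## 3 Triangularizable matrices

Suppose that a junction path ends in a separator $S$. We wish to add a set $A$ of $m$ new nodes while dropping a set $D\subset S$ of $m$ nodes. Orderings $a_1,\dots,a_m$ of $A$ and $d_1,\dots,d_m$ of $D$ give the cliques

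$$C_i=\big(S\setminus\{d_1,\dots,d_{i-1}\}\big)\cup\{a_1,\dots,a_i\},\qquad i=1,\dots,m.\tag{2}$$

These cover all pairs in $S\cup A$ except the pairs $a_id_j$ with $i>j$.

**Definition 2** (Triangularizable matrix). Let $M$ be a binary $m\times m$ matrix. Its *multiplicity* $\mu(M)$ is the number of pairs of orderings $(a_i)$ of the rows and $(d_j)$ of the columns such that $M(a_i,d_j)=0$ for all $i>j$. The matrix is *triangularizable* if $\mu(M)>0$.

By a *random matrix* we mean one with independent Bernoulli($q$) entries. Let $\tau_m$ be the probability that a random $m\times m$ matrix is triangularizable, and put

$$\kappa_m=\frac{\tau_m}{(m!)^2(1-q)^{\binom m2}},\qquad \kappa_0=\tau_0=1.\tag{3}$$

**Example 1.** Let $k=3$, $S=\{1,2,3\}$, $A=\{4,5\}$ and $D=\{1,2\}$. The natural orderings give the cliques $\{1,2,3,4\}$ and $\{2,3,4,5\}$, which require 1 and 5 to be non-adjacent. Each of the four pairs of orderings requires a different entry of $M$ to vanish. Thus $\mu(M)$ is the number of zeros of $M$, and $\tau_2=1-q^4$.

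The next theorem defines the constant of the paper.

**Theorem 2.** *The sequence $\kappa_m$ is non-increasing. The limit $\kappa=\kappa(q)=\lim_m\kappa_m^{1/m}$ exists, equals $\inf_{m\ge1}\kappa_m^{1/m}$, and lies in $[q^2,1]$. Moreover, $0.336<\kappa(1/2)<0.563$.*

*Proof.* See Appendix A.

The upper bound in Section 5 cuts junction trees into many stretches. The following theorem shows that each cut costs only a bounded factor.

**Theorem 3.** *For all $m\ge0$ it holds that $\kappa^m\le\kappa_m\le C\kappa^m$.*

*Proof.* See Appendix A.

The lower bound needs stretches that can be recognized in the finished graph. Let $\ell(m)=\lceil q^{-1}\log(2m)\rceil$.

**Definition 3** (Tight matrix). A triangularizable $m\times m$ matrix is *tight* if it has no zero column, and some set of at most $2\ell(m)$ columns contains a one in every row. Such a set of columns is called a *key*.

Define $\tau_m^*$ and $\kappa_m^*$ as in (3), with tight matrices in place of triangularizable ones.

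**Theorem 4.** *For $m\ge m_0$ it holds that $\kappa_m^*\ge\kappa_m\exp(-C\log^2m)$.*

*Proof.* See Appendix A.

## 4 Stochastic expansion of a junction path

The expander below adds nodes in blocks. To *draw* a set of edges means to include each of them independently with probability $q$, subject to the stated condition. Pairs that are never drawn are non-edges. Let

$$h=\lceil 8q^{-1}\log(2k)\rceil.$$

**Algorithm 1** (Block expander).

*Input:* integers $p,k,m$ with $h\le m\le k/4$ and $r\ge2h+m$.

*Output:* a graph $G$.

1. Fix a decomposition $r-2h=m_1+\dots+m_J$ with $m\le m_j<2m$. Reserve $1,\dots,h$ as *start markers* and $h+1,\dots,2h$ as *end markers*.
2. Choose a uniform $k$-set $S_0$ of non-markers and draw the edges inside it. Draw the edges between $S_0$ and the start markers, conditionally on every node of $S_0$ receiving at least one.
3. For $j=1,\dots,J$:
   - (a) Choose a uniform $m_j$-set $A_j$ of unused non-markers, and a uniform $m_j$-set $D_j\subset S_{j-1}$.
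   - (b) Draw the edges between $A_j$ and $D_j$, conditionally on their matrix, with rows $A_j$ and columns $D_j$, being tight.
   - (c) Draw the edges between $A_j$ and $S_{j-1}\setminus D_j$, conditionally on every node of the latter set receiving at least $qm_j/2$ of them.
   - (d) Draw the edges inside $A_j$, and put $S_j=(S_{j-1}\setminus D_j)\cup A_j$.
4. Draw the edges between $S_J$ and the end markers, conditionally on every node of $S_J$ receiving at least one.

Let $\nu_m$ denote the law of the output. The next theorem shows that no graph is produced too often.

**Theorem 5.** *Let $k\ge k_0$. For every admissible input, the output of Algorithm 1 lies in $\mathcal P_{p,k}$, and for every $G$,*

$$\nu_m(G)\le\frac{\mathbb P_q(G)}{B\kappa^r}\exp\Big\{C\Big(\frac{rm}k+\frac{r\log^2m}m+\log^2k\Big)\Big\}.\tag{4}$$

*Proof.* See Appendix A.

## 5 Counting the graphs covered by a junction tree

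Summing (4) over $G$ gives a lower bound on $\mathbb P_q(\mathcal P_{p,k})$. A matching upper bound must allow junction trees of every shape. The reason that branching does not help is that the separator of a leaf need not be specified, so each leaf loses a factor of order $k$.

**Theorem 6.** *Let $k\ge k_0$, $r\ge2$ and $f\ge1$. Under $\mathbb P_q$, the probability that $G$ is covered by a $k$-junction tree with exactly $f$ leaves is at most*

$$B\kappa^r\,e^{Cr/\sqrt k}\,\frac{(Cr/\sqrt k)^{2f}}{(f!)^2}.\tag{5}$$

*Proof.* See Appendix A.

Together, Theorems 5 and 6 give the main result. Write

$$\Delta=\frac{r\log k}{\sqrt k}+\log^2k.$$

**Theorem 7.** *Fix $q\in(0,1)$. For all $p>k\ge k_0$,*

$$B\kappa^re^{-C\Delta}\le\mathbb P_q(\mathcal P_{p,k})\le\mathbb P_q(\mathcal W_{p,k})\le B\kappa^re^{Cr/\sqrt k}.\tag{6}$$

*In particular, with $\kappa=\kappa(1/2)$, both $|\mathcal W_{p,k}|$ and $|\mathcal P_{p,k}|$ are equal to*

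$$\frac{p!}{k!}\,2^{kp-k(k+1)/2}\,(\kappa k)^{p-k}\,e^{O(\Delta)}.\tag{7}$$

*Proof.* See Appendix A.

Letting $p\to\infty$ in (7) gives (1). More generally, $\Delta=o(r)$ whenever $k\to\infty$ and $r/\log^2k\to\infty$, which includes $k\sim\alpha p$ for any $\alpha\in(0,1)$.

**Example 2.** The term $\log^2k$ in $\Delta$ cannot be dropped. For $r=\lfloor\log k/\log(1/(1-q))\rfloor$ we have $B\ge k^{3r/2}$. Hence $B\kappa^r\ge\exp(c\log^2k)$ for large $k$, while a probability is at most one.

## 6 Typical junction trees and sequential sampling

For $G\in\mathcal W_{p,k}$, let $f(G)$ be the largest number of leaves of a $k$-junction tree covering $G$.

**Theorem 8.** *For $k\ge k_0$ and $r\ge2$ it holds that $\pi\big(f(G)>C\Delta\big)\le e^{-\Delta}$.*

*Proof.* See Appendix A.

A rooted tree has fewer branching cliques than leaves. So when $\Delta=o(r)$, almost every graph has the property that, in *every* covering $k$-junction tree, all but $o(r)$ cliques have exactly one child.

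This has a consequence for sampling. A natural way to explore $\mathcal W_{p,k}$ is to draw a uniform $k$-tree and then select a subgraph, as in the structure search of Nie et al. [2014]. The next theorem compares this with the block expander, using the relative entropy $\mathrm{KL}$.

**Theorem 9.** *Let $k\ge k_0$ and $r\ge3h$.*

1. *Algorithm 1 with $m=h$ can be run in an expected number $p\,k^{O(1)}$ of arithmetic operations and elementary random draws. For every $G\in\mathcal W_{p,k}$,*
$$\nu_h(G)\le\pi(G)\exp\Big\{C\Big(\frac{r(\log\log k)^2}{\log k}+\log^2k\Big)\Big\}.$$
*In particular, the exponent is an upper bound on $\mathrm{KL}(\nu_h\,\|\,\pi)$.*
2. *Let $\nu$ be the law of a spanning subgraph, selected by any rule, of a uniformly random $k$-tree. Then*
$$\mathrm{KL}(\nu\,\|\,\pi)\ge e^{-1}r\log k-C(r+\log^2k).$$

*Proof.* See Appendix A.

Thus, when $k\to\infty$ and $r/\log^2k\to\infty$, the relative entropy per added node tends to zero for the expander and to infinity for uniform $k$-trees.

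## 7 Discussion and scope for the future

We have determined the growth rate of graphs of treewidth at most $k$ up to a factor $1+O(k^{-1/2}\log k)$, and shown that junction paths attain it. The result concerns large $k$. It does not give the exact rate for a particular width such as $k=3$, and we have no closed form for $\kappa$.

The guarantee in Theorem 9 is on the exponential scale and does not imply closeness in total variation. It would be interesting to know whether $\pi$ can be sampled almost exactly in time polynomial in both $p$ and $k$. A further direction is to let $q$ decrease with $k$, which would cover models of large treewidth and small average degree.

## Appendix A

**Proof of Theorem 2.** A triangularizable matrix of order $m+n$ has two triangularizable diagonal blocks, of orders $m$ and $n$, and a zero block with $mn$ entries. Hence

$$\tau_{m+n}\le\binom{m+n}m^2(1-q)^{mn}\tau_m\tau_n,$$

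that is, $\kappa_{m+n}\le\kappa_m\kappa_n$. Since $\kappa_1=1$, the sequence is non-increasing. By Fekete's lemma the limit exists, equals the infimum, and is at most one.

Let $U$ be upper triangular, with independent Bernoulli($q$) entries on and above the diagonal. Permute its rows and its columns uniformly and independently. Writing $\mathbb P_q(M)$ for the probability that a random matrix equals $M$, the result equals $M$ with probability

$$\frac{\mathbb P_q(M)\,\mu(M)}{(m!)^2(1-q)^{\binom m2}}.\tag{8}$$

Consequently $\kappa_m=\mathbb E[1/\mu(U)]$.

Condition on the event, of probability $q^m$, that the diagonal of $U$ consists of ones. Then $U$ is nonsingular, and its diagonal is its only transversal of ones. Every triangular arrangement therefore applies one permutation $\sigma$ to both rows and columns. A given $\sigma$ works with probability $(1-q)^{\mathrm{inv}(\sigma)}$, where $\mathrm{inv}$ counts inversions. The conditional mean of $\mu(U)$ is thus

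$$\prod_{i=1}^m\sum_{j=0}^{i-1}(1-q)^j\le q^{-m}.$$

Jensen's inequality gives $\kappa_m\ge q^{2m}$.

Now let $q=1/2$. Add the identity to the adjacency matrix of a labelled acyclic digraph, and permute the columns. The resulting matrices are triangularizable. They are distinct, because each has a unique transversal of ones. By (B5), $\kappa\ge1/(2\rho)>0.336$.

For the upper bound, view the zeros of a $3\times3$ matrix as the edges of a subgraph of $K_{3,3}$. The matrix is triangularizable exactly when this subgraph contains a path with three edges. The remaining subgraphs are the star forests. Counted by number of edges, there are $1+9+36+48+9=103$ of them. Hence $\tau_3=409/512$ and $\kappa\le(409/2304)^{1/3}<0.563$. ∎

**Proof of Theorem 3.** Put $\lambda_m=\kappa_m/\kappa^m$. By Theorem 2, $\lambda_m\ge1$ and $\lambda_m=e^{o(m)}$. Call $m\ge1$ a *record* if $\lambda_m\ge\lambda_i$ for all $i\le m$. We shall prove that

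$$\lambda_{2m+1}\ge c\lambda_m^2\quad\text{for every record }m.\tag{9}$$

This suffices. Indeed, $\Lambda_n=\max_{i\le n}\lambda_i$ then satisfies $c\Lambda_{2n+1}\ge(c\Lambda_n)^2$ for $n\ge1$. If $c\Lambda_n>1$ for some $n$, iteration gives exponential growth along a subsequence, contradicting $\lambda_m=e^{o(m)}$.

*1) Sparse rows are rare.* Let $m$ be a record, and condition a random $m\times m$ matrix on being triangularizable. Consider the event that, in some triangular arrangement, the $j$th row from the bottom has fewer than $qj/2$ ones.

That row and its diagonal column separate two triangularizable blocks, of orders $m-j$ and $j-1$. The corresponding partitions of the rows and columns can be chosen in $\big(m!/((m-j)!(j-1)!)\big)^2$ ways, and they force $\binom m2-\binom{m-j}2-\binom{j-1}2$ zeros. The $j$ unforced entries of the row lie outside both blocks. By a union bound and (B1), the conditional probability of the event is at most

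$$\frac{\kappa_{m-j}\kappa_{j-1}}{\kappa_m}\,e^{-qj/8}=\frac{\lambda_{m-j}\lambda_{j-1}}{\kappa\lambda_m}\,e^{-qj/8}\le\frac{\lambda_{j-1}}\kappa\,e^{-qj/8}.$$

Choose $j_0$, independent of $m$, so that the last expression sums to at most $1/2$ over $j>j_0$. With conditional probability at least $1/2$ the matrix is then *row-regular*, meaning that for every $s\ge0$ at most $j_0+2s/q$ rows have at most $s$ ones. Transposition preserves triangularizability, so the same holds for *column-regularity*.

*2) Joining two matrices.* A *split* of a matrix of order $2m+1$ is a partition $(A_1,\{a\},A_2)$ of the rows and $(D_1,\{d\},D_2)$ of the columns, with sizes $m,1,m$, such that the matrix vanishes on

$$A_2\times(D_1\cup\{d\})\quad\text{and}\quad(A_2\cup\{a\})\times D_1.$$

Fix the two partitions. Require a random matrix to have these $m^2+2m$ zeros, a triangularizable row-regular block $A_1\times D_1$, and a triangularizable column-regular block $A_2\times D_2$. This event has probability at least $(1-q)^{m^2+2m}\tau_m^2/4$, and it makes the whole matrix triangularizable. Condition on all the entries involved. Those in $(A_1\cup\{a\})\times(D_2\cup\{d\})$ remain independent.

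Let $R_s$ be the set of rows in $A_1\cup\{a\}$ with at most $s$ ones in $D_1$. Let $Q_s$ be the set of columns in $D_2\cup\{d\}$ with at most $s$ ones in $A_2$. Then $a\in R_0$ and $d\in Q_0$. With $L=j_0+1+2/q$, regularity gives $|R_s|,|Q_s|\le L(s+1)$.

Call a pair of nonempty sets $(X,Y)$ *admissible* if $X\subset R_{|Y|}$ and $Y\subset Q_{|X|}$. Let $\mathcal E$ be the event that $X\times Y$ contains a one for every admissible pair.

There are at most $2^{2L(x+y)}$ admissible pairs with sizes $x,y$. If there is one, then $x\le2Ly$ and $y\le2Lx$, so that $xy\ge(x+y)^2/(8L)$. The sum of $(1-q)^{|X||Y|}$ over all admissible pairs is therefore bounded by a constant. Using (B2), and $1-u\ge e^{-u/q}$ for $0\le u\le1-q$, we obtain

$$\mathbb P(\mathcal E)\ge\prod_{(X,Y)}\big(1-(1-q)^{|X||Y|}\big)\ge c.$$

*3) On $\mathcal E$ there are few splits.* Let $A'\times D'$ be a zero rectangle with $m$ rows and $m+1$ columns. Put $X=A'\setminus A_2$ and $Y=D'\cap D_2$. The set $D'$ omits exactly $|Y|$ columns of $D_1\cup\{d\}$, so $X\subset R_{|Y|}$. The set $A'$ omits exactly $|X|$ rows of $A_2$, so $Y\subset Q_{|X|}$.

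Suppose that $X\ne\emptyset$. If $Y\ne\emptyset$, then $(X,Y)$ is an admissible pair on which the matrix vanishes. If $Y=\emptyset$, then $d\in D'$ and the same is true of $(X,\{d\})$. Both cases contradict $\mathcal E$, so $A'=A_2$. Symmetrically, every zero rectangle with $m+1$ rows and $m$ columns has the column set $D_1$.

All splits of the matrix thus share $A_2$ and $D_1$. The middle row must lie in $R_0$ and the middle column in $Q_0$, so there are at most $L^2$ splits. Summing over the partitions gives

$$L^2\tau_{2m+1}\ge c\,\Big(\frac{(2m+1)!}{(m!)^2}\Big)^2(1-q)^{m^2+2m}\,\tau_m^2.$$

Since $\binom{2m+1}2=2\binom m2+m^2+2m$, this says that $\kappa_{2m+1}\ge c\kappa_m^2$. As $\kappa\le1$, (9) follows. ∎

**Proof of Theorem 4.** Write $\ell=\ell(m)$, and let $m$ be large enough that $2\ell<m$. Put $I=\{\ell+1,\dots,m-\ell\}$. Impose the following conditions on a random matrix $M$:

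- $M(i,j)=0$ for $i>j$, unless both $i$ and $j$ are in $I$;
- $M(i,i)=1$ for $i\notin I$;
- the block $I\times I$ is triangularizable;
- every row in $I$ has a one in the last $\ell$ columns;
- every column in $I$ has a one in the first $\ell$ rows.

Such a matrix is tight, with the columns outside $I$ as a key. The conditions concern disjoint sets of entries, and each of the last two has probability at least $1-m(1-q)^\ell\ge1/2$. Therefore

$$\kappa_m^*\ge\frac{q^{2\ell}}4\Big(\frac{(m-2\ell)!}{m!}\Big)^2\kappa_{m-2\ell}\ge\frac{q^{2\ell}}{4m^{4\ell}}\,\kappa_m.$$

The claim follows since $\ell=O(\log m)$. ∎

**Proof of Theorem 5.** List the cliques $S_0\cup\{v\}$ for the start markers $v$. Continue with the cliques (2) of each block, using a triangular arrangement of its matrix. Finish with $S_J\cup\{v\}$ for the end markers $v$. This junction path covers the output, which therefore lies in $\mathcal P_{p,k}$.

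Call $\eta=(S_0,A_1,D_1,\dots,A_J,D_J)$ a *history*. The algorithm chooses $\eta$ uniformly among

$$N=\frac{(p-2h)!}{k!\prod_jm_j!}\prod_j\binom k{m_j}$$

possibilities. It then draws $G$ from $\mathbb P_q(\cdot\mid E_\eta)$, where $E_\eta$ is the event that all the stated conditions hold and all undrawn pairs are non-edges. By symmetry, $Z=N\,\mathbb P_q(E_\eta)$ does not depend on $\eta$, and

$$\nu_m(G)=\frac{\mathbb P_q(G)}Z\,\big|\{\eta:G\in E_\eta\}\big|.\tag{10}$$

*1) A lower bound on $Z$.* The number of drawn pairs is $\binom k2+kr+\sum_j\binom{m_j}2$, so $\binom r2-\sum_j\binom{m_j}2$ pairs are undrawn. By (B1) and the choice of $h$, each condition in steps 2, 3(c) and 4 has probability at least $1-ke^{-qh/8}\ge1/2$. Hence

$$Z\ge2^{-J-2}\,\frac{(p-2h)!}{k!}\,(1-q)^{\binom r2}\prod_j\frac{k!}{(k-m_j)!}\,\kappa^*_{m_j}.$$

Since $m_j\le k/2$, we have $k!/(k-m_j)!\ge k^{m_j}e^{-m_j^2/k}$. Theorems 3 and 4, together with $J\le r/m$, now give

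$$Z\ge B\kappa^r(pk)^{-2h}\exp\Big\{-C\Big(\frac{rm}k+\frac{r\log^2m}m\Big)\Big\}.\tag{11}$$

Moreover $\log p\le\log k+r/k$ and $h\le m$, so $h\log(pk)=O(\log^2k+rm/k)$.

*2) The number of histories of a graph.* Fix $G$ and consider the histories with $G\in E_\eta$. The set $S_0$ is determined, being the union of the neighborhoods of the start markers.

Suppose that the history is known before block $j$. Let $V_j$ be the set of nodes not yet used, including the end markers. A key of block $j$ determines the whole block:

- The nodes of $D_j$ have no neighbors in $V_j\setminus A_j$. Hence $A_j$ is the set of neighbors of the key in $V_j$.
- Every node of $S_{j-1}\setminus D_j$ has a neighbor in $V_j\setminus A_j$. For $j<J$ it receives one in $A_{j+1}$, either by step 3(c) or because a tight matrix has no zero column. For $j=J$ it receives an end marker. Hence $D_j$ is the set of nodes of $S_{j-1}$ with no neighbor in $V_j\setminus A_j$.

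It remains to count keys. Every key lies in the known set $K_j$ of nodes of $S_{j-1}$ with at most $2m$ neighbors in $V_j$. Let $u=\lfloor4/q\rfloor+1$, and suppose that $j+u-1\le J$. In any valid completion of the history, a node of $S_{j-1}$ outside $D_j\cup\dots\cup D_{j+u-1}$ receives at least $uqm/2>2m$ neighbors in $V_j$ through step 3(c). So $|K_j|\le2mu$ whenever a completion exists. For the remaining blocks, of which there are fewer than $u$, we use $|K_j|\le k$.

A key has at most $t=2\ell(2m)$ elements. The number of histories of $G$ is therefore at most

$$(2mu)^{tJ}k^{tu}\le\exp\Big\{C\Big(\frac{r\log^2m}m+\log^2k\Big)\Big\}.$$

Combining this with (10) and (11) proves (4). ∎

**Proof of Theorem 6.** Fix the *shape* of the junction tree, a rooted plane tree with $r$ vertices and $f$ leaves. Let $m=\lfloor\sqrt{k/2}\rfloor$.

*1) Cutting the shape.* Call a clique *single* if it is a leaf, is the parent of a leaf, or has at least two children. There are at most $3f$ singles. The other cliques form at most $3f$ maximal chains, since each chain ends directly above a different single. Cut the chains into *segments* of at most $m$ cliques, using at most $r/m+3f$ segments in total. The singles and the segments are called *pieces*.

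For a $k$-junction tree of this shape and a given piece, let $A$ be the set of new nodes of the piece and $S$ the separator of its top clique. For a segment $x_1,\dots,x_j$, let $x_{j+1}$ be the child of $x_j$. Let $d_i$ be the only element of $C_{x_i}\setminus S_{x_{i+1}}$, and put $D=\{d_1,\dots,d_j\}$. Then $D$ is a $j$-subset of $S\cup A$, and $S_{x_{j+1}}=(S\cup A)\setminus D$.

The *sketch* of the tree records

- the set $S_{\rm root}$ and the set $A$ of every piece;
- for every segment, the set $D$ and the order in which the nodes of $A\cap D$ are introduced;
- the separator of every non-leaf child of a single.

The sketch determines $S$ for every piece other than a leaf. It also determines the parent clique of every leaf.

*2) The number of sketches.* The first item has $p!/(k!\prod|A|!)$ choices. We choose the other items from the root downwards. For a segment of length $j\le m$, splitting according to $s=|A\cap D|$, the second item has at most

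$$\sum_{s=0}^j\binom js\,s!\,\binom k{j-s}\le\frac{k^j}{j!}\sum_{s\ge0}\Big(\frac{j^2}k\Big)^s\le\frac{2k^j}{j!}$$

choices. Each separator in the third item has at most $k+1\le2k$ choices. Altogether one factor $k$ arises for each clique that is neither the root nor a leaf. The total power of $k$ is thus $r-1-f$.

*3) The probability of a sketch.* Suppose that $G$ is covered by a tree with a given sketch. Every edge of $G$ then lies

- inside $S_{\rm root}$, or
- inside $A$ or between $A$ and $S$, for a non-leaf piece, or
- between the new node of a leaf and its parent clique.

These sets of pairs are disjoint. They leave

$$\binom r2-f-\sum_{\text{segments}}\binom j2$$

pairs, all of which must be non-edges.

Each segment imposes a further condition. Define a matrix $M$ on $A\times D$ as follows. If $a$ and $d$ both lie in $A\cap D$, and $a$ does not come strictly after $d$ in the recorded order, let $M(a,d)$ be a fresh Bernoulli($q$) variable. In all other cases let $M(a,d)$ be the indicator of the edge $ad$. No pair of nodes is used twice. Under $\mathbb P_q$ the matrices of the segments are therefore independent random matrices, and they are independent of the forced non-edges.

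In the covering tree, write $a_i$ for the new node of $x_i$. For $i>l$, the node $d_l$ is introduced before $a_i$ and does not belong to $S_{x_i}$. Hence $M(a_i,d_l)$ is an edge indicator, and it equals zero. So $M$ is triangularizable. The probability that $G$ is covered by some tree with the given sketch is consequently at most

$$(1-q)^{\binom r2-f}\prod_{\text{segments}}\tau_j\,(1-q)^{-\binom j2}.$$

*4) Summation.* Multiply this by the number of sketches. By (3) and Theorem 3, a segment of length $j$ contributes $2k^j\kappa_j\le Ck^j\kappa^j$. The segment lengths add up to at least $r-3f$, and there are at most $r/m+6f$ pieces. The probability that $G$ is covered by a tree of the fixed shape is therefore at most

$$B\kappa^r\,C^{r/m}\,(C/k)^f.$$

By (B3) there are at most $r^{2f}/(f!)^2$ shapes, which gives (5). ∎

**Proof of Theorem 7.** For $r\ge2$, the upper bound follows from Theorem 1 by summing (5) over $f$, since $\sum_fx^{2f}/(f!)^2\le e^{2x}$. For $r=1$ it holds because $B\kappa=k(k+1)\kappa\ge1$.

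For the lower bound, suppose first that $r<3h$. One fixed junction path covers $G$ with probability

$$(1-q)^{\binom r2}\ge B\kappa^r(pk)^{-r},$$

and $r\log(pk)=O(\log^2k)$.

If $r\ge3h$, apply Theorem 5 with

$$m=\min\big(\lfloor\sqrt k\log k\rfloor,\ r-2h\big),$$

which is admissible for large $k$. We have $rm/k\le\Delta$. If the minimum is attained by its first term, then $r\log^2m/m=O(r\log k/\sqrt k)$. Otherwise $r\le3m$, and $r\log^2m/m=O(\log^2k)$. The exponent in (4) is thus $O(\Delta)$. Summing (4) over $G\in\mathcal P_{p,k}$ completes the proof of (6).

Finally, take $q=1/2$ and multiply by $2^{\binom p2}$. Since $\binom p2-\binom r2=kp-k(k+1)/2$, this gives (7). ∎

**Proof of Theorem 8.** By (5) and (6), there is a constant $C_1\ge1$ such that

$$\pi\big(f(G)=f\big)\le e^{C_1\Delta}\,\frac{(C_1r/\sqrt k)^{2f}}{(f!)^2}.\tag{12}$$

We have $r/\sqrt k\le\Delta$ and $f!\ge(f/e)^f$. For $f\ge e^2C_1\Delta$ the right side is therefore at most $e^{C_1\Delta-2f}$. The sum over these $f$ is at most $e^{-\Delta}$. ∎

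**Proof of Theorem 9.** 1) The inequality follows from (4) with $m=h=\Theta(\log k)$ and the upper bound in (6).

The conditions in steps 2, 3(c) and 4 have probability at least $1/2$, so they can be imposed by rejection. For step 3(b), propose a matrix $M$ from (8). Reject it if it is not tight, and otherwise accept it with probability $1/\mu(M)$. By (8), an accepted matrix has exactly the required conditional law. The acceptance probability is $\kappa^*_{m_j}$, which is at least $k^{-O(1)}$ by Theorems 2 and 4.

Tightness can be checked by listing the sets of columns. To compute the multiplicity, let $\mu(A',D')$ be the multiplicity of the square submatrix on $A'\times D'$, with $\mu(\emptyset,\emptyset)=1$. Then

$$\mu(A',D')=\sum\mu\big(A'\setminus\{a\},\,D'\setminus\{d\}\big),$$

where the sum is over the pairs $(a,d)\in A'\times D'$ for which column $d$ vanishes on $A'\setminus\{a\}$. There are at most $4^{m_j}=k^{O(1)}$ states. Each block thus takes an expected number $k^{O(1)}$ of operations.

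2) Let $H$ be a $k$-tree on $p$ nodes, and let $s(H)$ be its number of nodes of degree $k$. Each such node lies in exactly one clique. Since $r\ge2$, every clique shares $k$ nodes with another clique, so it contains at most one node of degree $k$. These nodes are therefore pairwise non-adjacent, and $s(H)\le r$.

Deleting $s(H)-1$ of them leaves a $k$-tree on at least $k+1$ nodes. They can be attached again as leaves of any $k$-junction tree of that graph. Hence $f(G)\ge s(H)-1$ for every spanning subgraph $G$ of $H$.

A $k$-tree on $p-1$ nodes has $k(r-1)+1$ complete sets of size $k$. By (B4), a uniform $H$ therefore satisfies

$$\mathbb E\,s(H)=r\Big(\frac{k(r-1)+1}{kr+1}\Big)^{r-2}\ge r\Big(1-\frac1r\Big)^{r-2}\ge\frac re.$$

On the other hand, (12) gives $\mathbb E_\pi[k^{f(G)}]\le\exp(C_1\Delta+2C_1r)$. Applying (B6) to the function $f(G)\log k$ yields

$$\mathrm{KL}(\nu\,\|\,\pi)\ge(r/e-1)\log k-C_1\Delta-2C_1r,$$

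which implies the claim. ∎

## Appendix B

The following standard results are used above.

**(B1)** (Chernoff bound.) A Binomial($n,q$) variable is at most $qn/2$ with probability at most $e^{-qn/8}$.

**(B2)** (Harris [1960].) For increasing events determined by finitely many independent Bernoulli variables, the probability of the intersection is at least the product of the probabilities.

**(B3)** (Narayana numbers.) For $r\ge2$, the number of rooted plane trees with $r$ vertices and $f$ leaves is $\frac1{r-1}\binom{r-1}f\binom{r-1}{f-1}$. This is at most $r^{2f}/(f!)^2$.

**(B4)** (Beineke and Pippert [1969].) The number of labelled $k$-trees on $p=k+r$ nodes is $\binom pk(kr+1)^{r-2}$.

**(B5)** (Robinson [1973], Stanley [1973].) The number of labelled acyclic digraphs on $m$ nodes is asymptotic to a positive constant times $m!\,2^{\binom m2}\rho^{-m}$, where $\rho=1.48807\ldots$

**(B6)** (Gibbs variational inequality.) For laws $\nu,\pi$ on a finite set and any real function $\varphi$, it holds that $\mathrm{KL}(\nu\,\|\,\pi)\ge\mathbb E_\nu\varphi-\log\mathbb E_\pi e^\varphi$.
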